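# Lower Bounds for Point Probe Decision Trees in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A point probe reveals whether an unknown model, drawn from a library of $k$ models, contains a chosen point. Arkin, Goodrich, Mitchell, Mount, Piatko and Skiena studied probing strategies that find the class of a planar model within a factor $O(\log k)$ of the optimal number of probes, and asked what happens in higher dimensions. For convex polytopes in $\mathbb R^d$ and input length $n$, that factor is attainable in time $n^{O(d)}$. We show that, under the Exponential Time Hypothesis and in every sufficiently large fixed dimension, *any* factor $o(k)$ requires time $n^{\Omega(d)}$. This holds even if all models share an interior point and one of two classes is a single model. For non-degenerate convex polytopes, under the same assumptions, the factor $k^{1/2-\varepsilon}$ requires time $n^{\Omega_\varepsilon(d)}$, and the factor $k^{1-\varepsilon}$ requires time $n^{\Omega_\varepsilon(d^{\varepsilon/6})}$. We also show, unconditionally, that the "double-greedy" strategy of Arkin et al. can be off by a factor $\sqrt{8k}-6$ in the plane, however it breaks ties. This contradicts the bound $4\lg k$ stated for it.

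## 1 Introduction

A model-based recognition system knows in advance a library $S$ of $k$ shapes, or *models*, grouped into *concept classes*. One model is present in the scene, and the system must name its class. It gathers information by *probes*: it picks a point and learns whether the model covers it. An adaptive strategy is a binary decision tree, whose height is the worst-case number of probes. We write $h^*$ for the least possible height.

Arkin, Goodrich, Mitchell, Mount, Piatko and Skiena [2] introduced this problem for polygons. They proved that computing $h^*$ is NP-hard, and proposed strategies aimed at height $O(h^*\log k)$ for both non-degenerate and degenerate arrangements. Their paper closes by asking how its results extend to higher dimensions.

In $\mathbb R^d$ there are two obvious things to do. One can eliminate the models one at a time, which may lose a factor of about $k$. Or one can build the whole arrangement in time $n^{O(d)}$ and choose probes greedily from its faces, which loses a factor $O(\log k)$. In this paper we show that, under the Exponential Time Hypothesis (ETH), there is essentially nothing between these two options.

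### Main Results

The first three results concern convex polytopes in a sufficiently large fixed dimension $d$. Their lower bounds assume ETH.

- Distinguishing $h^*=1$ from $h^*>k/d$ requires time $n^{\Omega(d)}$, and hence so does every approximation factor $o(k)$. There are just two classes, one consisting of a single model, and all models share an interior point (Theorem 3.1).
- For every sufficiently large constant $t$, the time needed for the factor $\max\{1,k/t\}$ is $n^{\Theta(\min\{t,d\})}$ (Corollary 3.3).
- For two classes in a non-degenerate arrangement, the factor $k^{1/2-\varepsilon}$ requires time $n^{\Omega_\varepsilon(d)}$, and the factor $k^{1-\varepsilon}$ requires time $n^{\Omega_\varepsilon(d^{\varepsilon/6})}$ (Theorem 2.1).
- For infinitely many $k$ there are $k$ convex polygons with $h^*=1$ whose double-greedy trees all have height above $\sqrt{8k}-6$. Thus Theorem 3.2 of [2] is false as stated. With the most favorable tie-breaking, the example is worst possible up to an additive constant (Theorem 3.4).

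### Motivation

Models of higher dimension arise when a probe specifies more than a position, for example also a time, a wavelength, or the pose of a sensor. The arrangement then quickly becomes too large to build. Approximation often removes such a dependence on the dimension. For instance, maximizing the Euclidean norm over a polytope is W[1]-hard in the dimension, yet any fixed accuracy is attainable with an exponent independent of $d$ [14]. Since probing strategies already give up a logarithmic factor, one might hope to avoid the arrangement by giving up a little more. Our results rule this out under ETH.

### Relation with previous work

The case in which each model is its own class was studied in [3]. For general classes and an explicit list of tests, Moshkov [19] and Cicalese, Laber and Saettler [7] give polynomial-time $O(\log k)$-approximations, and this order is optimal unless P = NP [7]. So the *existence* of a logarithmic approximation in the plane, asserted in [2], is unaffected by our counterexample.

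When $d$ may grow polynomially with $k$, hardness within $k^{1-\varepsilon}$ follows from known results. Every graph is an intersection graph of boxes [20], stabbing these boxes is the clique cover problem [21], and [2] reduces stabbing to probing. Graph coloring is also used in [9], for linear decision trees. Such arguments say nothing about fixed $d$.

Lower bounds with $d$ in the exponent are known for exact geometric problems [5, 14], including smallest decision trees with axis-parallel cuts [15]. For parameterized set cover there are lower bounds for approximation [13], now reaching nearly logarithmic factors [10, 17]. We know of no earlier lower bound for a superlogarithmic factor, in fixed dimension, for probing or stabbing convex polytopes.

We borrow several ideas.

- Encoding each vertex of a clique by a polygon in its own plane is standard [5, 14].
- Checking a polynomial product at one point comes from algebraic proof systems (see [1]), and codes are used to create gaps in [13].
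- Lemma 2.2 is a parametric variant of the subspace-evasive sets of Dvir and Lovett [8].
- Lemma 2.4 adapts Matsui's reduction for multiplicative programming [18] to large digits and linear dimension.
- Lemma 2.5 combines moment matrices [16] with a small-support argument in the spirit of [4, 11].

### Definitions and Notation

A model is a bounded, full-dimensional convex polytope in $\mathbb R^d$, given by rational linear inequalities. Models of different classes are distinct sets, and $n$ is the length of the input in bits. A probe *hits* the models that contain it and *misses* the others. In a decision tree, all models that reach the same leaf must belong to one class. When there are two classes we call them red and blue.

A library is *degenerate* if facets of two different models overlap in a set of dimension $d-1$. A set of points *stabs* a family if every member contains one of the points. An algorithm has *factor* $\rho$ if it always returns a tree of height at most $\rho h^*$. Multiplicative constants in running times may depend on $d$. Constants in exponents do not.

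ETH states that 3-SAT on $v$ variables has no $O(2^{\beta v})$-time algorithm, for some $\beta>0$. All our reductions start from the following problem.

> **$p$-Clique.** Given sets $E_{ij}\subseteq[N]^2$ for $1\le i<j\le p$, where $[N]=\{1,\dots,N\}$, is there a *clique*, that is, a tuple $(a_1,\dots,a_p)$ with $(a_i,a_j)\in E_{ij}$ for all $i<j$?

**Fact 1.1** (cf. [6]) *Under ETH there is $\gamma>0$ such that, for every sufficiently large fixed $p$, $p$-Clique has no $O(N^{\gamma p})$-time algorithm.*

Indeed, under ETH, 3-coloring a graph on $v$ vertices takes time $2^{\Omega(v)}$ [12]. Divide the vertices into $p$ nearly equal groups and take $N=3^{\lceil v/p\rceil}$. Let $E_{ij}$ list the proper colorings of the union of groups $i$ and $j$.

**Fact 1.2** *For fixed $d$, one can list all hit sets of probes, and build a tree of height $O(h^*\log k)$, in time $n^{O(d)}$.*

Take one probe in each face of the arrangement of all facet hyperplanes. Then apply [7, Theorem 4], which gives the factor $O(\log k)$ in polynomial time for any explicit list of tests.

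## 2 The Non-Degenerate Case

The main result of this section is the following.

**Theorem 2.1** *Assume ETH, and let $0<\varepsilon<1/2$. There is $\alpha>0$, depending only on $\varepsilon$, such that the following hold for every sufficiently large fixed $d$, for two classes of non-degenerate convex polytopes in $\mathbb R^d$.*

*(a) No $O(n^{\alpha d})$-time algorithm has factor $O(k^{1/2-\varepsilon})$.*

*(b) No $O(n^{\alpha d^{\varepsilon/6}})$-time algorithm has factor $O(k^{1-\varepsilon})$.*

The idea is to turn a gap in the rank of a matrix into a gap in the number of probes. A rank-one matrix with a small nonzero integer row maps the short integer vectors to few points. A matrix of larger rank maps a suitable set of them to many points. We will need one probe for each image point.

A *rank instance* consists of a bounded polytope $P\subseteq\mathbb R^D$ of any dimension, given by inequalities, a rational affine map $Z$ from $\mathbb R^D$ to the $\ell\times m$ matrices, and integers $B\ge1$ and $2\le t\le m$.

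- It is *positive* if, for some $v\in P$, the matrix $Z(v)$ has rank one and its first row is a nonzero vector in $\{0,\dots,B\}^m$.
- It is *negative* if $Z(v)$ has rank at least $t$ for every $v\in P$.

We first choose the short vectors. Let $Q>m$ be prime. For each of the $Q^t$ polynomials $r$ of degree less than $t$ over $\mathbb F_Q$, put
$$q(r)=\bigl(r(1)^1,\;r(2)^2,\;\dots,\;r(m)^m\bigr),$$
with each entry represented by an integer in $\{0,\dots,Q-1\}$.

**Lemma 2.2** *If $Z$ is a real $\ell\times m$ matrix of rank at least $t$, and $u\in\mathbb R^\ell$, then at most $m^t$ polynomials $r$ satisfy $Zq(r)=u$.*

**Proof.** Let $X$ be the set of these polynomials, and assume it is nonempty. The differences of the vectors $q(r)$, $r\in X$, have real rank at most $m-t$. A vanishing integer minor also vanishes modulo $Q$, so their rank over $\mathbb F_Q$ is at most $m-t$ as well.

The vectors therefore satisfy $t$ independent affine equations over $\mathbb F_Q$. By Gaussian elimination there are distinct indices $j_1,\dots,j_t$ such that, on $X$, coordinate $j_i$ of $q(r)$ is an affine function of the coordinates of smaller index.

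Use $Y_i=r(j_i)$, $1\le i\le t$, as coordinates for $r$. By interpolation, every $r(j)$ is a linear form in them. So on $X$ the power $Y_i^{j_i}$ equals a polynomial in $Y_1,\dots,Y_t$ of total degree less than $j_i$.

Every function $X\to\mathbb F_Q$ is a polynomial in the $Y_i$. Substituting for $Y_i^{j_i}$ in a monomial lowers its total degree. Hence these functions are spanned by the monomials in which each $Y_i$ has exponent below $j_i$. Comparing dimensions gives $|X|\le j_1\cdots j_t\le m^t$. □

**Lemma 2.3** *Given a rank instance with $P\ne\emptyset$, a prime $Q>m$, and $d\ge D+\ell$, one can construct a non-degenerate library of $k=2Q^t$ convex polytopes in $\mathbb R^d$, in two classes, such that*

- *$h^*\le mBQ$ if the instance is positive, and*
- *$h^*\ge Q^t/m^t$ if it is negative.*

*The time is polynomial in $Q^t$, $d$, and the length of the instance.*

**Proof.** For each polynomial $r$ define
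$$C_r=\{(v,u)\in\mathbb R^D\times\mathbb R^\ell:\ v\in P,\ u=Z(v)q(r)\},$$
and set any remaining coordinates of $\mathbb R^d$ to zero. This is a nonempty bounded convex polytope. Let $s$ be the least number of points that stab all the $C_r$.

In a positive instance, fix a witness $v$. Every row of $Z(v)$ is a multiple of the first row. So $Z(v)q(r)$ is determined by its first entry, an integer between $0$ and $mB(Q-1)$. The points $(v,Z(v)q(r))$ stab the family, and therefore $s\le mBQ$. In a negative instance, Lemma 2.2 shows that each point lies in at most $m^t$ of the $C_r$, so $s\ge Q^t/m^t$.

Color the $C_r$ red, and add a distant translate of the whole family in blue. We now thicken the polytopes without changing which subfamilies intersect.

Scale all inequalities to have integer coefficients and right-hand sides, of absolute value at most $H$. Suppose a subsystem $Ax\le b$ is infeasible. Farkas' lemma gives $y\ge0$ with $y^TA=0$ and $y^Tb=-1$. A basic such $y$ has at most $d+1$ nonzero entries, each at most $(d+1)!\,H^{d+1}$ by Cramer's rule. The subsystem thus remains infeasible when each right-hand side grows by less than
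$$\eta_0=\frac1{(d+2)!\,H^{d+1}}.$$

Process the polytopes in turn, raising all right-hand sides of the current one by some $\eta\in(0,\eta_0)$. Choose $\eta$ so that none of its bounding hyperplanes coincides with one of an earlier polytope. Each pair of inequalities excludes at most one value, so polynomially many candidates suffice. The resulting models are bounded, full-dimensional and non-degenerate. Each class still has stabbing number $s$, and no red model meets a blue one.

Finally $h^*=s$, as in the reduction of [2, Theorem 2.2]. Probing a minimum stabbing set of the red models determines the class. Conversely, in any tree, the probes on the path where every answer is a miss must stab one of the two classes. □

It remains to produce hard rank instances. For the gap between ranks one and two, linear dimension suffices. Here and in Section 3 we use the affine functions
$$\lambda_a(x,y)=y-2ax+a^2=(x-a)^2+(y-x^2).$$

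**Lemma 2.4** *$p$-Clique reduces in polynomial time to rank instances with $D=4p$, $\ell=t=2$, $m=p+1$ and $B=N$. The instance is positive if there is a clique, and negative otherwise.*

**Proof.** The variables are $x_i,y_i,w_i,z_i$ for $1\le i\le p$. Put $\delta=1/(16N)$, and define linear forms by $s_{p+1}=\tau_{p+1}=0$ and
$$s_i=x_i+\delta s_{i+1},\qquad \tau_i=y_i+2\delta w_i+\delta^2\tau_{i+1}.$$
The polytope $P$ is given by three groups of constraints.

1. For each $i$, the point $(x_i,y_i,s_{i+1},w_i)$ lies in the convex hull of the points $(a,a^2,b,ab)$ with $a\in[N]$ and $b\in\{0,2N\}$.
2. For $i<j$ and $(a,b)\in[N]^2\setminus E_{ij}$, we have $\lambda_a(x_i,y_i)+\lambda_b(x_j,y_j)\ge1$.
3. For each $i$ we have $0\le z_i\le2N^2$, and $\sum_i\delta^{i-1}z_i=\tau_1$.

The hull in (1) lies in $\mathbb R^4$, so its inequalities can be listed in polynomial time. Let
$$Z=\begin{pmatrix}1&x_1&\cdots&x_p\\ s_1&z_1&\cdots&z_p\end{pmatrix}.$$

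Given a clique, set $x_i=a_i$, $y_i=a_i^2$, $w_i=a_is_{i+1}$ and $z_i=s_1a_i$. Then $0\le s_i\le2N$ and $\tau_i=s_i^2$ for all $i$. All constraints hold, and $Z$ has rank one.

Conversely, suppose $Z$ has rank one at some point of $P$. Then $z_i=s_1x_i$, and (3) gives $\tau_1=s_1^2$.

Fix $i$. By (1) there are random variables $U\in[N]$ and $V\in\{0,2N\}$ such that $(U,U^2,V,UV)$ has mean $(x_i,y_i,s_{i+1},w_i)$. Expanding the definitions,
$$\tau_i-s_i^2=\operatorname{Var}U+2\delta\operatorname{Cov}(U,V)+\delta^2(\tau_{i+1}-s_{i+1}^2).$$
Let $U'$ be a copy of $U$ independent of $(U,V)$. Because $U-U'$ is an integer,
$$|\operatorname{Cov}(U,V)|=\bigl|\mathbb E[(U-U')V]\bigr|\le2N\,\mathbb E[(U-U')^2]=4N\operatorname{Var}U.$$
The first two terms of the expansion therefore sum to at least $\frac12\operatorname{Var}U=\frac12(y_i-x_i^2)$. By induction,
$$0=\tau_1-s_1^2\ \ge\ \tfrac12\sum_i\delta^{2(i-1)}(y_i-x_i^2).$$
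So all the variances vanish, which means that $x_i\in[N]$ and $y_i=x_i^2$. By (2), $(x_1,\dots,x_p)$ is a clique. □

A larger gap is available in polynomial dimension.

**Lemma 2.5** *For fixed $t\ge2$, $p$-Clique reduces in polynomial time to rank instances with this $t$, with $D,\ell,m\le(p+1)^{2t}$ and $B=N^t$. The instance is positive if there is a clique, and negative otherwise.*

**Proof.** Introduce a variable $y_\phi$ for each monomial $\phi$ of degree at most $2t$ in $X_1,\dots,X_p$. For $I\subseteq[p]$, a *partial clique* on $I$ is a tuple in $[N]^I$ that satisfies all the relations $E_{ij}$ with $i,j\in I$.

For every $I$ with $|I|\le2t$, require that some probability distribution $\mu_I$ on the partial cliques on $I$ satisfy $y_\phi=\mathbb E_{\mu_I}\phi$, for all the monomials $\phi$ that use only variables indexed by $I$. This is membership in the convex hull of at most $N^{2t}$ points, in a dimension that depends only on $t$. Its inequalities can thus be listed in polynomial time. These conditions define a bounded polytope $P$.

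Let $Z=(y_{\phi\psi})$, with rows and columns indexed by the monomials of degree at most $t$, starting with $1$. Evaluating the monomials at a clique gives a point of $P$ at which $Z$ has rank one and a first row of integers between $1$ and $N^t$.

Now suppose $Z$ has rank less than $t$ at some point of $P$, and choose the distributions $\mu_I$. We use the following fact twice: among any $j$ distinct points, each can be singled out by a polynomial of degree at most $j-1$ that vanishes at exactly the others.

First, the principal submatrix of $Z$ belonging to $I$ is $\sum_a\mu_I(a)\Phi(a)\Phi(a)^T$, where $\Phi(a)$ lists the values at $a$ of the monomials of degree at most $t$. The vectors $\Phi(a)$ of any $t$ distinct points are independent. So the support of $\mu_I$ has fewer than $t$ points.

Second, let $I\subseteq J$ with $|J|\le 2t$. Then $\mu_I$ and the marginal of $\mu_J$ on $I$ have the same moments up to degree $2t$. Their supports together have fewer than $2t$ points, so the two distributions are equal.

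Start with $I=\emptyset$. As long as adding a pair of indices to $I$ enlarges the support of $\mu_I$, add such a pair. This happens at most $t-2$ times, so $|I|\le2t-4$ throughout. At the end, fix a point in the support of $\mu_I$. For every pair $i\ne j$ it has a unique extension to the support of $\mu_{I\cup\{i,j\}}$. The value $a_i$ in this extension does not depend on $j$, because the marginal on $I\cup\{i\}$ does not. Each extension is a partial clique, so $(a_1,\dots,a_p)$ is a clique. □

**Proof of Theorem 2.1.** For (a), use Lemma 2.4 with $t=2$ and $p=\lfloor(d-2)/4\rfloor$. For (b), use Lemma 2.5 with $t=\lceil2/\varepsilon\rceil$ and
$$p=\lfloor(d/2)^{1/(2t)}\rfloor-1=\Omega(d^{\varepsilon/6}).$$
In both cases $D+\ell\le d$, and the supposed algorithm has factor at most $Ck^{1-1/t-\varepsilon/2}$ for some constant $C$.

If $P$ is empty, there is no clique. Otherwise apply Lemma 2.3 with the least prime $Q>m$ such that $Q^{t\varepsilon/2}>2Cm^{t+1}B$. If there is a clique, the algorithm returns a tree of height at most
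$$2C\,Q^{t-1-t\varepsilon/2}\cdot mBQ<Q^t/m^t.$$
If there is none, every tree has height at least $Q^t/m^t$. So the algorithm decides $p$-Clique.

By Bertrand's postulate, $Q^t=O(B^{2/\varepsilon})$. The reduction therefore takes time $O(N^A)$, where $A$ depends only on $\varepsilon$. An $O(n^e)$-time algorithm with $e\ge1$ would solve $p$-Clique in time $O(N^{Ae})$. Fact 1.1 forces $e\ge\gamma p/A$, which proves both parts. □

**Remark.** The proof applies equally to approximating the stabbing number of convex polytopes. The reduction is also a parameterized one. Hence, unless FPT = W[1], neither problem has a factor $k^{1-\varepsilon}$ algorithm running in time $F(d)\,n^{O(1)}$, for any computable $F$.

## 3 The Degenerate Case

Telling one model from all the others is the easiest case considered in [2]: without degeneracy, two probes always suffice (Lemma 2.3 there). With degeneracy, this case already admits an almost maximal gap.

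**Theorem 3.1** *Assume ETH. There is an absolute constant $\alpha>0$ such that, for every sufficiently large fixed $d$ and every fixed $k>d$, no $O(n^{\alpha d})$-time algorithm distinguishes*
$$h^*=1\qquad\text{from}\qquad h^*>k/d$$
*for libraries of one red and $k-1$ blue convex polytopes in $\mathbb R^d$ with a common interior point. Consequently, no $O(n^{\alpha d})$-time algorithm has factor $o(k)$ in dimension $d$.*

A probe will be a pair of polynomials $(f,g)$, intended to satisfy $g=f^2$. Each blue model checks this identity at one argument. A probe that passes many checks nearly satisfies the identity at all the arguments, and then $f$ encodes a clique.

**Proof.** Let $p=\lfloor(d+1)/3\rfloor\ge2$. We work in dimension $3p-1$. Taking the product of all models with a fixed cube supplies any missing dimensions and leaves $h^*$ unchanged.

Identify $\mathbb R^{3p-1}$ with the pairs $(f,g)$ of real polynomials with $\deg f\le p-1$ and $\deg g\le2p-2$. Given an instance of $p$-Clique, put
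$$M=Nk^p,\qquad \eta=\tfrac14k^{-2p},\qquad J=\{-M,\dots,M\}.$$
Let $\Pi$ be the convex polygon with vertices $(a,a^2)$, $a\in J$. For $1\le r\le k-1$, let $\pi_r$ be the linear map $(f,g)\mapsto(f(r),g(r))$.

The red model $R$ is defined by the following conditions.

1. For $1\le r\le k-1$, we have $\pi_r\in\Pi$.
2. For $1\le i<j\le p$ and $(a,b)\in J^2\setminus E_{ij}$, we have $\lambda_a(\pi_i)+\lambda_b(\pi_j)\ge1$.

The blue models are
$$B_r=R\cap\{\lambda_a(\pi_r)\ge\eta\ \text{ for all }a\in J\},\qquad1\le r\le k-1.$$

These polytopes are bounded, because $k-1\ge2p-1$ values determine $f$ and $g$. The point $f=0$, $g=1$ satisfies every inequality strictly, so it is interior to all of them. The point $f=0$, $g(X)=(X-r)^2$ lies in every model except $B_r$, so the models are distinct. For fixed $d$ and $k$, the construction takes time $O(N^3)$.

*Suppose there is a clique.* Let $f$ interpolate $f(i)=a_i$ for $1\le i\le p$, and let $g=f^2$. A polynomial of degree less than $p$ that is integral at $p$ consecutive integers is integral at all integers. Lagrange's formula gives $|f(r)|\le pNk^{p-1}\le M$ for $1\le r\le k-1$. Thus each $\pi_r$ is a vertex of $\Pi$.

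The left side of (2) is $(a_i-a)^2+(a_j-b)^2$, a positive integer. So $(f,g)\in R$. Also $\lambda_a(\pi_r)=0$ for $a=f(r)$, so $(f,g)$ lies in no $B_r$. This one probe determines the class.

*Suppose there is no clique.* We claim that a point of $R$ misses at most $2p-2$ blue models.

Note first that if $(x,y)\in\Pi$, $a$ is an integer nearest to $x$, and $\theta=|x-a|$, then the lower boundary of $\Pi$ gives $y-x^2\ge\theta(1-\theta)\ge\theta^2$. Hence
$$y-x^2\ge0\qquad\text{and}\qquad\lambda_a(x,y)\le2(y-x^2).\tag{$*$}$$

Assume that $(f,g)\in R$ misses $2p-1$ blue models, and put $e=g-f^2$. If it misses $B_r$, then for some $a\in J$,
$$0\le e(r)\le\lambda_a(\pi_r)<\eta.$$
The polynomial $e$ has degree at most $2p-2$, so we may interpolate it from these $2p-1$ arguments. On $[1,k-1]$, each Lagrange basis polynomial has absolute value at most $k^{2p-2}$. Therefore
$$e(i)\le(2p-1)k^{2p-2}\eta<\tfrac14\qquad(1\le i\le p).$$
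Let $a_i\in J$ be an integer nearest to $f(i)$. By $(*)$ we have $\lambda_{a_i}(\pi_i)<1/2$. Condition (2) now forces $(a_i,a_j)\in E_{ij}$ for all $i<j$. This is a clique, and the contradiction proves the claim.

In any decision tree, the probes on the path followed by $R$ must separate $R$ from every blue model. A probe outside $R$ misses all models, and a probe in $R$ separates at most $2p-2$ of them from $R$. So
$$h^*\ge\frac{k-1}{2p-2}>\frac{k}{3p-1}\ge\frac kd.$$
Fact 1.1 gives the first assertion. For the second, fix $k$ so large that the algorithm's factor is at most $k/d$. □

The models here are few and have many facets. In Section 2, by contrast, the input length is polynomial in $k$, with an exponent independent of $d$.

### 3.1 A Matching Strategy

We next show that the relation between factor and exponent in Theorem 3.1 is the right one.

**Lemma 3.2** *For every integer $t\ge1$, and convex polytopes in any dimension and any number of classes, the factor $\max\{1,k/t\}$ is attainable in time $n^{O(t)}$.*

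**Proof.** An optimal tree for a set of at most $8t$ models can be found in time $n^{O(t)}$. To list the hit sets, decide for each model either that it is hit or which of its inequalities is violated, and test each combination by linear programming. Then use dynamic programming over subsets of the models. The resulting tree has height at most $h^*$. This settles the case $k\le4t$.

Otherwise divide the library into $G\le k/(2t)$ groups of at most $4t$ models. Call a model a *survivor* if it agrees with all answers so far. Run an optimal tree for each group in turn. Afterwards the survivors within any one group belong to a single class, whether or not that group contains the true model.

As long as two groups have survivors of different classes, run an optimal tree for their union. This leaves at least one of the two without survivors. In total at most $2G\le k/t$ trees are run, each using at most $h^*$ probes. Deleting the branches that no model reaches, and the probes that become redundant, keeps the combined tree at no more than $k$ leaves. □

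**Corollary 3.3** *Assume ETH, and fix integers $t$ and $d$ above a sufficiently large absolute constant. For convex polytopes in $\mathbb R^d$, the optimal exponent of $n$ in the time needed for the factor $\max\{1,k/t\}$ is $\Theta(\min\{t,d\})$.*

**Proof.** For the lower bound, apply Theorem 3.1 in dimension $\min\{t,d\}$ with $k>t$, and multiply the models by a cube.

Lemma 3.2 gives the exponent $O(t)$. Fact 1.2 gives the exponent $O(d)$ once $k$ exceeds a constant depending on $t$. For smaller $k$, the list of hit sets from Fact 1.2 yields an optimal tree by dynamic programming. □

### 3.2 The "Double-Greedy" Strategy

In Fact 1.2 we used the algorithm of [7]. The strategy of [2] would not have served, because it does not achieve a logarithmic factor even in the plane.

That strategy chooses probes in pairs, called *ensembles*. The first probe splits the current models as evenly as possible. After its answer, let $i$ be the class that has just lost the most models. The second probe splits the remaining models *outside* class $i$ as evenly as possible. Theorem 3.2 of [2] states that the resulting height is at most $4h^*\lg k$.

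**Theorem 3.4** *(a) Let $W\ge2$ and $k=(W^2+5W-2)/2$. There are $k$ convex polygons in two classes, degenerate and with a common interior point, such that $h^*=1$ and every double-greedy tree has height at least $2W-1>\sqrt{8k}-6$.*

*(b) For any $k$ distinct models, ties can be broken so that the double-greedy tree has height at most $\sqrt{8kh^*}+2h^*$.*

**Proof.** (a) We use the realization of set systems from [2, Theorem 3.1]. Take a regular polygon, the *core*, with a flat triangular *ear* on each side, so that the core together with any set of ears is convex. Each model is the core with some of the ears. A probe then hits all models, no model, or exactly the owners of one ear.

There are $W$ red models. The blue models form groups of sizes $3,4,\dots,W+1$, together with one further blue model. This makes $k$ models in all. Give one ear to all the red models, one ear to each blue group, and a private ear to each model. A probe in the shared red ear determines the class, so $h^*=1$.

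Follow the path on which every answer is a miss. Suppose an ensemble starts with $w\ge2$ red models, the blue groups of sizes $3,\dots,w+1$, and the further blue model. This holds at the root with $w=W$.

The ear of the largest blue group gives a split whose smaller side has $w+1$ models. Every other ear gives at most $w$. So the first probe lies in that group's ear, and a miss removes only blue models. The second probe must then split the red models, and only their private ears do so. A miss removes one red model.

We are now in the same situation with $w-1$ in place of $w$. After $W-1$ ensembles, one red and one blue model remain, and another probe is needed. The height is at least $2W-1=\sqrt{8k+33}-6$.

(b) For a set $T$ of models, let $w(T)$ be $|T|$ minus the size of its largest class. This quantity never increases along a path.

Descend an optimal tree, always taking the answer given by at least half of $T$. At least $w(T)$ models of $T$ are removed within $h^*$ steps. So some probe splits $T$ with smaller side at least $w(T)/h^*$. The first probe of an ensemble starting at $T$ therefore removes at least that many models, whatever its answer.

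If $w(T)\ge2$, the ensemble strictly decreases $w$. To see this, let $i$ be a largest class of $T$. Either the first probe removes a model outside class $i$, or it removes only models of class $i$. In the latter case, unless a leaf has been reached, the second probe splits the models outside class $i$, of which there are at least two.

Thus the ensembles on a path that start with $w\ge2$ start with distinct values of $w$. If there are $L$ of them, they remove at least $L^2/(2h^*)$ models. Hence $L\le\sqrt{2kh^*}$.

Once $w=1$, a single model $X$ lies outside some class $i$. Removing $X$ leads to a leaf. If a first probe keeps $X$, it removes only models of class $i$, and all choices of the second probe are tied. Choose the next probe on the path of $X$ in an optimal tree. A leaf is reached within $h^*$ further ensembles, so the height is at most $2L+2h^*$. □

**Remark.** Taking $W=15$ gives $k=149$ and height at least $29>4\lg149$. The step that fails in [2] is its Lemma 3.3. A greedy choice limits what any other probe removes on its *less* productive answer, but says nothing about the other answer. In our example the second greedy probe removes one red model, while a miss in the shared red ear would remove them all.

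## 4 Conclusions

For convex polytopes, the logarithmic approximation sought in [2] extends to every fixed dimension at the cost of building the arrangement, provided the double-greedy rule is replaced. Under ETH, an exponent linear in $d$ is necessary even for the factor $o(k)$. Without degeneracy it is still necessary for the factor $k^{1/2-\varepsilon}$. We leave three questions open.

- For non-degenerate convex polytopes, does the factor $k^{1-\varepsilon}$ also require an exponent $\Omega_\varepsilon(d)$? It would suffice to prove Lemma 2.5 with $D+\ell=O_t(p)$.
- Do similar bounds hold for simplices, or for other models whose number of facets depends only on $d$?
- What is the best constant in the exponent of Theorem 3.1, under a stronger hypothesis than ETH?

## References

[1] S. Aaronson and A. Wigderson. Algebrization: a new barrier in complexity theory. *ACM Transactions on Computation Theory*, 1(1), 2009.

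[2] E. M. Arkin, M. T. Goodrich, J. S. B. Mitchell, D. Mount, C. D. Piatko, and S. S. Skiena. Point probe decision trees for geometric concept classes. *Proc. Workshop on Algorithms and Data Structures*, 95–106, 1993.

[3] E. M. Arkin, H. Meijer, J. S. B. Mitchell, D. Rappaport, and S. S. Skiena. Decision trees for geometric models. *Proc. Ninth ACM Symposium on Computational Geometry*, 1993.

[4] L. Barto and M. Kozik. Combinatorial gap theorem and reductions between promise CSPs. *Proc. ACM–SIAM Symposium on Discrete Algorithms*, 2022.

[5] S. Cabello, P. Giannopoulos, C. Knauer, D. Marx, and G. Rote. Geometric clustering: fixed-parameter tractability and lower bounds with respect to the dimension. *ACM Transactions on Algorithms*, 7(4), 2011.

[6] J. Chen, X. Huang, I. A. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *J. Computer and System Sciences*, 72, 2006.

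[7] F. Cicalese, E. Laber, and A. M. Saettler. Decision trees for function evaluation: simultaneous optimization of worst and expected cost. arXiv:1309.2796.

[8] Z. Dvir and S. Lovett. Subspace evasive sets. *Proc. ACM Symposium on Theory of Computing*, 2012.

[9] M. Grigni, V. Mirelli, and C. H. Papadimitriou. On the difficulty of designing good classifiers. *SIAM J. Computing*, 30, 2000.

[10] V. Guruswami and X. Ren. Almost optimal FPT inapproximability for k-SetCover. arXiv:2609.19685, 2026.

[11] V. Guruswami, X. Ren, and S. Sandeep. Baby PIH: parameterized inapproximability of Min CSP. *Proc. Computational Complexity Conference*, 2024.

[12] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Computer and System Sciences*, 63, 2001.

[13] Karthik C. S., B. Laekhanukit, and P. Manurangsi. On the parameterized complexity of approximating dominating set. *J. ACM*, 66(5), 2019.

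[14] C. Knauer, S. König, and D. Werner. Fixed-parameter complexity and approximability of norm maximization. *Discrete & Computational Geometry*, 53, 2015.

[15] S. G. Kobourov, M. Löffler, F. Montecchiani, M. Pilipczuk, I. Rutter, R. Seidel, M. Sorge, and J. Wulms. The influence of dimensions on the complexity of computing decision trees. *Proc. AAAI Conference on Artificial Intelligence*, 2023.

[16] J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM J. Optimization*, 11, 2001.

[17] B. Lin and X. Zheng. Near-logarithmic inapproximability of parameterized set cover. arXiv:2609.19623, 2026.

[18] T. Matsui. NP-hardness of linear multiplicative programming and related problems. *J. Global Optimization*, 9, 1996.

[19] M. Moshkov. Greedy algorithm with weights for decision tree construction. *Fundamenta Informaticae*, 104, 2010.

[20] F. S. Roberts. On the boxicity and cubicity of a graph. In *Recent Progress in Combinatorics*, Academic Press, 1969.

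[21] D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 3, 2007.
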